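# SHARP LINEAR CONVERGENCE RATES OF A PROJECTION METHOD WITH A DYNAMIC STEPSIZE FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Peng, Dong and Qin proved the weak convergence of a projection method with a dynamic stepsize for the split equality problem in Hilbert spaces, and asked whether it converges linearly. We show that each step contracts the distance to the solution set, uniformly on bounded sets, if and only if the problem is boundedly linearly regular. Under this condition we determine the worst-case rate up to an absolute factor for all parameter values, and we find its exact leading constant as the regularity constant tends to infinity. This gives the asymptotically best stepsize parameter in closed form. The relaxed method is shown to converge linearly under an additional Slater condition.

**Keywords.** Split equality problem; Linear convergence; Dynamic stepsize; Bounded linear regularity; Worst-case rate.

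## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$. The split equality problem (SEP) of Moudafi [1] asks for

$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Write $z=(x,y)$, $S=C\times Q$ and $Mz=Ax-By$. We suppose that $M\neq0$ and that the solution set $\Gamma=S\cap\ker M$ is nonempty, and we put $d(z)=\operatorname{dist}(z,\Gamma)$.

The basic method for (1.1) is the gradient projection iteration [3]

$$z_{k+1}=P_S(z_k-\lambda_kM^*Mz_k),\qquad 0<\lambda_k<2/\|M\|^2. \tag{1.2}$$

To avoid computing $\|M\|$, the authors of [4, 5] used dynamic stepsizes instead, such as $\lambda_k=2\gamma_k\|Mz_k\|^2/\|M^*Mz_k\|^2$ with $\gamma_k\in(0,1)$. Shi et al. [6] proved linear convergence of gradient projection under bounded linear regularity; see also [7].

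In 2020, building on [8], Zhong, Peng, Dong and Qin [9] combined a dynamic stepsize with a reflection in $S$. Their method, Algorithm 1 below, has parameters $\alpha\in(0,2)$ and $\gamma\in(0,1)$. They proved that it converges weakly [9, Theorem 3.4], and they left open the linear convergence of this method and of its relaxed version.

The closest later work is that of Cegielski, Reich and Zalas [10] on products of relaxed cutters. Their results yield linear convergence of Algorithm 1 when $M$ has closed range and the pair $\{S,\ker M\}$ is boundedly linearly regular, so that conclusion should be credited to them. When $M$ is a multiple of a partial isometry, Algorithm 1 is a generalized alternating projection method. For such methods, Fält and Giselsson [11] found the optimal rates for subspaces, and local rates for manifolds and for convex sets with a finite identification property. For general $A$ and $B$, we know of no sharp rate and no rule for the best parameters.

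We supply both, for arbitrary closed convex sets. Let $\kappa$ be the constant of linear regularity, and let $m\in[0,1]$ be a lower bound for the ratio of the smallest nonzero singular value of $M$ to the largest (see Section 2). The value $m=0$ is always allowed. Set

$$\sigma^2=(1-\gamma)^2+\Big(\sqrt{(2\gamma-1)_+}-\gamma m\Big)_+^2,\qquad \sigma>0, \tag{1.3}$$

where $t_+=\max\{t,0\}$. Let $\exp(-1/T)$ be the worst asymptotic convergence factor of Algorithm 1 over all problems with constants $\kappa$ and $m$. We prove the following.

1. For fixed $\alpha,\gamma,m$,
$$T\sim\frac{\sigma^2}{\alpha\gamma(1-\gamma)}\,\kappa^2\qquad(\kappa\to\infty).$$
If $m<1$, the unique $\gamma$ minimizing this coefficient is $(1+m^2)/2$.
2. Up to absolute factors, uniformly in all four parameters,
$$T\asymp\frac1{\alpha(2-\alpha)}+\frac{1+\kappa^2\sigma^2}{\alpha\gamma(1-\gamma)},\qquad \inf_{\alpha,\gamma}T\asymp\kappa+(1-m^2)\kappa^2 .$$
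3. Bounded linear regularity is necessary and sufficient for a uniform one-step contraction on bounded sets. In finite dimensions with a unique solution, it is necessary even for every individual sequence to converge linearly.

Restarted methods reach order $\kappa$ under such error bounds [12, 13]. Item 2 shows that, for fixed $m<1$, no choice of $\alpha$ and $\gamma$ does so. As in [13], we apply the error bound to averages of iterates, but here the averages occur only in the proof.

Section 2 collects the tools, including the inequality that produces $\sigma$. Section 3 contains the convergence theorems. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

## 2. Preliminaries

The projection $u=P_Sw$ is characterized by $u\in S$ and $\langle w-u,v-u\rangle\le0$ for all $v\in S$. We also use a standard fact on Fejér monotone sequences [14, Chapter 5]: if $\|z_{k+1}-p\|\le\|z_k-p\|$ for all $p\in\Gamma$ and $d(z_k)\to0$, then $z_k$ converges in norm to some $z^*\in\Gamma$, and

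$$\|z_k-z^*\|\le2d(z_k). \tag{2.1}$$

By a *ball* we mean a closed ball centered at a point of $\Gamma$. The SEP is *boundedly linearly regular* [6] if every ball $\mathbb B$ admits $\kappa\ge1$ with

$$d(u)\le\kappa\,\|Mu\|/\|M\|\qquad(u\in S\cap\mathbb B). \tag{2.2}$$

We fix $m\in[0,1]$ such that

$$\|Mz\|\ge m\|M\|\,\|z\|\qquad(z\perp\ker M). \tag{2.3}$$

One can take $m>0$ exactly when $M$ has closed range. Multiplying $M$ by a positive number changes neither these conditions nor the algorithms of Section 3. We therefore **assume that $\|M\|=1$**.

Fix $\gamma\in(0,1)$ and put $\delta=1-\gamma$. For $Mz\ne0$ define

$$\rho(z)=\frac{\|Mz\|^2}{\|M^*Mz\|},\qquad g(z)=\gamma\frac{\|Mz\|^2}{\|M^*Mz\|^2}M^*Mz,$$

and let both be zero if $Mz=0$. Then $g(z)\perp\ker M$ and

$$\|g(z)\|=\gamma\rho(z),\quad\langle g(z),z\rangle=\gamma\rho(z)^2,\quad\|Mz\|\le\rho(z)\le\operatorname{dist}(z,\ker M). \tag{2.4}$$

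The first lemma is an inequality of Kantorovich type.

**Lemma 2.1.** *Let $\sigma$ be given by (1.3).*

(i) *$\|M(z-g(z))\|\le\sigma\rho(z)$ for all $z$. If $m>0$ and $M=\operatorname{diag}(0,1,m)$, equality holds for some nonzero $z\perp\ker M$.*

(ii) *$\max\{\delta,\frac{1-m}{2-m}\}\le\sigma\le\delta+\gamma(1-m)\le1$.*

(iii) *$\sigma^2\ge\gamma\delta(1-m^2)$, with equality if and only if $\gamma=(1+m^2)/2$.*

*Proof.* (i) We may assume $Mz\ne0$. Put $G=M^*M$, $t_i=\langle G^iz,z\rangle$ and $a=t_2/t_1\in(0,1]$. The spectrum of $G$ lies in $\{0\}\cup[m^2,1]$, so $G(I-G)(G-m^2I)$ is positive semidefinite. Hence $t_3\le(1+m^2)t_2-m^2t_1$. Since $g(z)=(\gamma/a)Gz$ and $\rho(z)^2=t_1/a$, we obtain

$$\frac{\|M(z-g(z))\|^2}{\rho(z)^2}=(1-2\gamma)a+\gamma^2\frac{t_3}{t_2}\le\psi(a):=(1-2\gamma)a+\gamma^2\Big(1+m^2-\frac{m^2}{a}\Big).$$

The function $\psi$ is concave. If $2\gamma-1\le\gamma^2m^2$, its maximum on $(0,1]$ is $\psi(1)=\delta^2=\sigma^2$. Otherwise its supremum is

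$$\gamma^2(1+m^2)-2\gamma m\sqrt{2\gamma-1}=\sigma^2,$$

attained for $m>0$ at $a=\gamma m/\sqrt{2\gamma-1}\in[m,1)$. For $M=\operatorname{diag}(0,1,m)$, the bound on $t_3$ is an equality and $a$ takes every value in $[m^2,1]$. This proves (i).

(ii) Clearly $\sigma\ge\delta$. For $m>0$ we have $\sigma^2\ge\psi(m)=\gamma^2(1-m)^2+\delta^2m$. Thus $\sigma\ge\gamma(1-m)$, and this extends to $m=0$ by continuity. Consequently $1-m=(1-m)\delta+\gamma(1-m)\le(2-m)\sigma$. The upper bound follows from $(2\gamma-1)_+\le\gamma^2$.

(iii) We have $\psi(\gamma)=\gamma\delta(1-m^2)$. By concavity, $\gamma$ maximizes $\psi$ exactly when $\psi'(\gamma)=1+m^2-2\gamma$ vanishes. □

The next lemma is a discrete form of a classical integral inequality [15, Chapter 8].

**Lemma 2.2.** *Let $E_k\ge0$ be nonincreasing, let $J\ge1$, and suppose that $\sum_{i\ge k}E_i\le JE_k$ for all $k$. Then $E_k\le\exp(1-k/J)E_0$.*

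*Proof.* The tails $R_k=\sum_{i\ge k}E_i$ satisfy $R_{k+1}\le(1-1/J)R_k$, so $R_k\le J\exp(-k/J)E_0$. Let $r=\lfloor J\rfloor$. For $k\ge r$ the claim follows from $JE_k\le(r+1)E_k\le R_{k-r}$. For $k<r$ it is trivial. □

## 3. Main results

In product notation, the method of [9] reads as follows. We take the stepsize to be zero when $Mz_k=0$. The stopping test is omitted, since solutions are fixed points.

---

**Algorithm 1** The projection method

**Step 0.** Choose $z_0\in H_1\times H_2$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$, and set $k=0$.

**Step 1.** Compute $g_k=g(z_k)$ and

$$u_k=P_S(z_k-2g_k),\qquad z_{k+1}=z_k+\alpha(u_k+g_k-z_k). \tag{3.1}$$

**Step 2.** Increase $k$ by one and return to Step 1.

---

We write $d_k=d(z_k)$, $\rho_k=\rho(z_k)$ and $e_k=u_k+g_k-z_k$. We also put

$$\nu=\frac1{\alpha\gamma\delta},\qquad K_0=\nu+\frac1{\alpha(2-\alpha)},\qquad D_k=\alpha(2-\alpha)\|e_k\|^2+\frac2\nu\rho_k^2 .$$

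The following lemma extends [9, Lemma 3.2] from solutions to arbitrary points of $S$.

**Lemma 3.1.** *For every $u\in S$,*

$$\|z_{k+1}-u\|^2\le\|z_k-u\|^2-D_k+2\alpha\langle g_k,u\rangle. \tag{3.2}$$

*In particular, $\{z_k\}$ is Fejér monotone with respect to $\Gamma$, and $d_{k+1}^2\le d_k^2-D_k$. Every ball containing $z_0$ contains all $z_k$ and $u_k$.*

*Proof.* Since $z_k-2g_k-u_k=-(g_k+e_k)$, the characterization of $P_S$ gives

$$\langle g_k+e_k,\ z_k-u+e_k-g_k\rangle\le0.$$

By (2.4), this is

$$\langle e_k,z_k-u\rangle\le-\|e_k\|^2-\gamma\delta\rho_k^2+\langle g_k,u\rangle.$$

Expanding $\|z_k-u+\alpha e_k\|^2$ yields (3.2). For $p\in\Gamma$ we have $\langle g_k,p\rangle=0$ and

$$\|u_k-p\|^2\le\|z_k-2g_k-p\|^2=\|z_k-p\|^2-4\gamma\delta\rho_k^2.$$

The remaining assertions follow. □

Fix $k$. For a sequence of numbers or vectors $a_i$, write $[a_i]=(\sum_{i\ge k}\|a_i\|^2)^{1/2}$. This quantity obeys the triangle inequality, and $[a_{i+r}]\le[a_i]$ for $r\ge0$. Lemma 3.1 gives

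$$[\rho_i]\le\sqrt{\nu/2}\;d_k,\qquad[e_i]\le\sqrt{K_0}\;d_k. \tag{3.3}$$

**Lemma 3.2.** *Let $n\ge1$, $h=\alpha\sigma n$ and $\bar u_i=\frac1n\sum_{r=0}^{n-1}u_{i+r}$. Then*

(i) $[M\bar u_i]\le\sigma(1+2/h)\sqrt{\nu/2}\;d_k$;

(ii) $[z_{i+n}-\bar u_i]\le3(1+h)\sqrt{K_0}\;d_k$.

*Proof.* (i) By (3.1),

$$U_{i,l}:=\alpha\sum_{r=0}^{l-1}u_{i+r}=z_{i+l}-z_i+\alpha\sum_{r=0}^{l-1}(z_{i+r}-g_{i+r}).$$

Lemma 2.1(i) and (2.4) give $\|MU_{i,l}\|\le\rho_{i+l}+\rho_i+\alpha\sigma\sum_{r<l}\rho_{i+r}$. Hence

$$[MU_{i,l}]\le(2+h)[\rho_i]\qquad(1\le l\le n). \tag{3.4}$$

Take $l=n$, divide by $\alpha n$ and use (3.3).

(ii) Since $z_{i+1}-u_i=g_i+(\alpha-1)e_i$, (3.3) implies

$$[z_{i+1}-u_i]\le2\sqrt{K_0}\;d_k. \tag{3.5}$$

Suppose first that $m\le1/2$. Then $\sigma\ge1/3$ by Lemma 2.1(ii), so $\alpha n\le3h$. For $0\le r<n$,

$$z_{i+n}-u_{i+r}=z_{i+r+1}-u_{i+r}+\alpha\sum_{l=r+1}^{n-1}e_{i+l}.$$

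Therefore $[z_{i+n}-u_{i+r}]\le(2+3h)\sqrt{K_0}\,d_k$, and averaging over $r$ proves (ii).

Now let $m>1/2$. Apply (3.2) with $u=u_{i+r}$ at the indices $i+r+1,\dots,i+n-1$, and add:

$$\|z_{i+n}-u_{i+r}\|^2\le\|z_{i+r+1}-u_{i+r}\|^2+2\alpha\sum_{l=r+1}^{n-1}\langle g_{i+l},u_{i+r}\rangle.$$

Averaging over $r$ and exchanging the two sums, we get

$$\|z_{i+n}-\bar u_i\|^2\le\frac1n\sum_{r=0}^{n-1}\|z_{i+r+1}-u_{i+r}\|^2+\frac2n\sum_{l=1}^{n-1}\langle g_{i+l},U_{i,l}\rangle.$$

As $g_{i+l}\perp\ker M$, (2.3) gives $\langle g_{i+l},U_{i,l}\rangle\le2\rho_{i+l}\|MU_{i,l}\|$. Sum over $i\ge k$. The Cauchy–Schwarz inequality and (3.3)–(3.5) yield

$$[z_{i+n}-\bar u_i]^2\le4K_0d_k^2+4(2+h)[\rho_i]^2\le(8+2h)K_0d_k^2,$$

which implies (ii). □

**Theorem 3.3.** *Suppose that (2.2) holds on a ball containing $z_0$, and that (2.3) holds. Put*

$$K_1=\frac{\kappa^2\sigma^2}{\alpha\gamma(1-\gamma)},\qquad K=\Big(\sqrt{K_1}+22(K_0K_1)^{1/4}+20\sqrt{K_0}\Big)^2 .$$

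*Then the sequence generated by Algorithm 1 converges in norm to a solution $z^*$, and*

$$\|z_k-z^*\|\le4\exp(-k/K)\,d_0\qquad(k\ge0).$$

*Proof.* Let $\tau=1+(K_1/K_0)^{1/4}$ and $n=\lceil\tau/(\alpha\sigma)\rceil$. Since $\alpha\sigma\le2$, we have $\tau\le h\le3\tau$. Since $\sigma\ge\delta$, we also have $n\le3\tau\nu\le4\tau^2K_0$.

The averages $\bar u_i$ belong to $S$ and to the ball, so (2.2) gives

$$d_{i+n}\le\|z_{i+n}-\bar u_i\|+\kappa\|M\bar u_i\|.$$

By Lemma 3.2 and the monotonicity of $d_i$,

$$[d_i]\le\sqrt n\,d_k+[d_{i+n}]\le\Big((1+2/\tau)\sqrt{K_1/2}+14\tau\sqrt{K_0}\Big)d_k.$$

Now $\sqrt{K_1}/\tau\le(K_0K_1)^{1/4}$, $\tau\sqrt{K_0}=\sqrt{K_0}+(K_0K_1)^{1/4}$ and $14\sqrt2<20$. Hence $\sum_{i\ge k}d_i^2\le\frac K2d_k^2$ for every $k$. Lemma 2.2 gives $d_k\le\exp(\frac12-k/K)d_0$, and (2.1) finishes the proof. □

To measure the sharpness of this bound, let $T=T(\alpha,\gamma,m,\kappa)$ be the least number such that

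$$\limsup_{k\to\infty}d_k^{1/k}\le\exp(-1/T)$$

for every SEP and every starting point satisfying the hypotheses of Theorem 3.3. We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

**Theorem 3.4.** *For all $\alpha\in(0,2)$, $\gamma\in(0,1)$, $m\in[0,1]$ and $\kappa\ge1$,*

$$\max\Big\{\frac{K_0}{12},\ \frac{(\kappa\sigma-14)_+^2}{\alpha\gamma(1-\gamma)}\Big\}\le T\le K. \tag{3.6}$$

*Consequently $T\asymp K_0+K_1$. Moreover, for fixed $\alpha,\gamma,m$,*

$$\lim_{\kappa\to\infty}\frac{T}{\kappa^2}=\frac{\sigma^2}{\alpha\gamma(1-\gamma)}. \tag{3.7}$$

*Proof.* The upper bound is Theorem 3.3. The two lower bounds are proved in Examples 4.1 and 4.2. We have $K\asymp K_0+K_1$ and

$$K_1\le2\nu(\kappa\sigma-14)_+^2+392K_0,$$

so $T\asymp K_0+K_1$. Since $K_0$ does not depend on $\kappa$, dividing (3.6) by $\kappa^2$ gives (3.7). □

**Corollary 3.5.** *Let $T_{\rm opt}=\inf_{\alpha,\gamma}T$.*

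(i) *Fix $m<1$. For each $\alpha$, the limit (3.7) is minimized only by $\gamma=(1+m^2)/2$, where it equals $(1-m^2)/\alpha$. Furthermore,*

$$\lim_{\kappa\to\infty}\frac{T_{\rm opt}}{\kappa^2}=\frac{1-m^2}2.$$

(ii) *For all $m\in[0,1]$ and $\kappa\ge1$, $T_{\rm opt}\asymp\kappa+(1-m^2)\kappa^2$.*

*Proof.* (i) The first claim is Lemma 2.1(iii). Letting $\alpha\uparrow2$ gives $\limsup T_{\rm opt}/\kappa^2\le(1-m^2)/2$. Conversely, Lemma 2.1 gives $K_1\ge(1-m^2)\kappa^2/2$ and $\sigma\ge(1-m)/2$. So, for all $\alpha$ and $\gamma$,

$$T\ge K_1\Big(1-\frac{14}{\kappa\sigma}\Big)_+^2\ge\frac{(1-m^2)\kappa^2}{2}\Big(1-\frac{28}{\kappa(1-m)}\Big)_+^2 .$$

(ii) We have $K_0+K_1\ge\nu(1+\kappa^2\sigma^2)\ge2\nu\kappa\delta\ge\kappa$. Together with $K_1\ge(1-m^2)\kappa^2/2$, this gives the lower bound.

For the upper bound, take $\alpha=1$ and $\delta=(1-m+1/\kappa)/4\le1/2$. Then $\sigma\le5\delta$, so $K_1\le50\kappa^2\delta\le13(\kappa+(1-m)\kappa^2)$. Also $K_0\le1+2/\delta\le9\kappa$. □

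For $m=0$, formula (3.7) reads

$$T\sim\frac{\kappa^2}{\alpha}\max\Big\{\frac{\gamma}{1-\gamma},\frac{1-\gamma}{\gamma}\Big\}.$$

Thus $\gamma=1/2$ is the asymptotically best choice when nothing is known about the operators.

We next show that the regularity assumption is necessary. Let $W$ be the map $z_k\mapsto z_{k+1}$ defined by (3.1).

**Theorem 3.6.** *For any $\alpha\in(0,2)$ and $\gamma\in(0,1)$, the following are equivalent.*

(a) *The SEP is boundedly linearly regular.*

(b) *Every ball admits $\theta<1$ such that $d(Wz)\le\theta d(z)$ on that ball.*

*If $M$ has closed range, they are also equivalent to:*

(c) *Every ball admits $n$ such that $d(W^nz)\le d(z)/2$ on that ball.*

*If $H_1\times H_2$ is finite-dimensional and $\Gamma=\{z^*\}$, they are also equivalent to:*

(d) *$\limsup_k\|z_k-z^*\|^{1/k}<1$ for every starting point.*

*In this last setting, if (a) fails, then $\|z_{k+1}-z^*\|/\|z_k-z^*\|\to1$ for a nonempty open set of starting points.*

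*Proof.* (a)⇒(b). The Cauchy–Schwarz inequality gives

$$(\rho_k+\|e_k\|)^2\le K_0D_k. \tag{3.8}$$

Since $u_k=z_k-g_k+e_k$, both $\|z_k-u_k\|$ and $\|Mu_k\|$ are at most $\rho_k+\|e_k\|$. Hence $d_k\le(1+\kappa)(\rho_k+\|e_k\|)$. Lemma 3.1 gives (b) with $\theta^2=1-(1+\kappa)^{-2}K_0^{-1}$.

(b)⇒(a). Let $u\in S$ lie in a ball of radius $r$, and suppose that $\varepsilon=\|Mu\|>0$. Note that $\varepsilon\le r$. Choose a unit vector $v$ with $\|M^*Mv\|\ge1/2$. One of the two points $z=u\pm\varepsilon v$ satisfies $\|M^*Mz\|\ge\varepsilon/2$. Since $\|Mz\|\le2\varepsilon$, we get $\|g(z)\|\le8\varepsilon$.

It follows that $\|P_S(z-2g(z))-u\|\le17\varepsilon$, and so $\|Wz-z\|\le52\varepsilon$. With $\theta$ taken from the concentric ball of radius $2r$, we obtain $(1-\theta)d(z)\le52\varepsilon$. Therefore $d(u)\le(1+52/(1-\theta))\|Mu\|$.

(b)⇒(c) holds because $W$ maps every ball into itself.

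(c)⇒(a). Take $m>0$, and start at a point $z_0=u$ of $S$ in the ball. We have

$$2\alpha\langle g_k,u\rangle-D_k\le2\alpha\gamma\Big(\frac{\rho_k\|Mu\|}{m}-\delta\rho_k^2\Big)\le\frac{\alpha\gamma}{2\delta m^2}\|Mu\|^2 .$$

Summing (3.2) gives

$$\frac{d(u)^2}4\le\|z_n-u\|^2\le\frac{n\alpha\gamma}{2\delta m^2}\|Mu\|^2,$$

which is (a).

(a)⇒(d) follows from Theorem 3.3.

It remains to prove the last assertion, which also gives (d)⇒(a). Translating by $z^*\in\ker M$, we may assume $z^*=0$. Let $\Sigma$ be the closure of $\bigcup_{t>0}t^{-1}S$, and let $Z=\Sigma\cap\ker M$. If (a) fails, there are nonzero $v_j\in S$ with $\|Mv_j\|/\|v_j\|\to0$. Hence the closed convex cone $Z$ is not $\{0\}$.

Let $W_0$ be the iteration map with $\Sigma$ in place of $S$. It is positively homogeneous, and it is continuous by (2.4). As $t\downarrow0$, the sets $t^{-1}S$ increase and their projections converge to $P_\Sigma$. The convergence is uniform on bounded sets, because the maps are nonexpansive and the dimension is finite. Thus

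$$\|Wz-W_0z\|=o(\|z\|)\qquad(z\to0). \tag{3.9}$$

Apply Lemma 3.1 to $\Sigma$. It gives $\|W_0z-w\|\le\|z-w\|$ for $w\in Z$, strictly if $z\notin Z$. In particular, $W_0$ fixes $Z$ pointwise and strictly decreases the distance to $Z$ elsewhere. Replacing $w$ by $tw$ and letting $t\to\infty$ gives $\langle W_0z,w\rangle\ge\langle z,w\rangle$. Taking the maximum over $w\in Z$ with $\|w\|\le1$, we get $\|P_ZW_0z\|\ge\|P_Zz\|$.

On the open cone $\{P_Zz\ne0\}$, define the continuous, scale-invariant function $\chi(z)=\operatorname{dist}(z,Z)/\|P_Zz\|$. We have shown that

$$\chi(W_0z)<\chi(z)\quad\text{unless }z\in Z. \tag{3.10}$$

The set $\Omega=\{z:\|z\|=1,\ \chi(z)\le1\}$ is compact, and $W_0\Omega$ is a compact subset of the open cone $\{\chi<1\}$. By (3.9) and $\|Wz\|\le\|z\|$, the nonempty open set

$$V=\{z:0<\|z\|<r,\ \chi(z)<1\}$$

is invariant under $W$ when $r$ is small.

Let $z_0\in V$. Then $z_k\to0$, since Algorithm 1 converges weakly to a solution [9, Theorem 3.4]. Put $\ell=\limsup\chi(z_k)$. Along some subsequence, $\chi(z_{k+1})\to\ell$ and $z_k/\|z_k\|\to w\in\Omega$. By (3.9), $\chi(W_0w)=\ell\ge\chi(w)$. So (3.10) forces $w\in Z$ and $\ell=0$.

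Every cluster point of $z_k/\|z_k\|$ therefore lies in $Z$ and is fixed by $W_0$. Using (3.9) again, we conclude that $\|z_{k+1}\|/\|z_k\|\to1$. □

We turn to the relaxed method of [9]. Let $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c$ and $q$ are continuous convex functions whose subdifferentials are bounded on bounded sets. For $z_k=(x_k,y_k)$, choose $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$, and put

$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(y_k)+\langle\eta_k,y-y_k\rangle\le0\}.$$

The definition of $Q_k$ in [9] has $Ax_k$ in place of $y_k$. We read this as a misprint, since $q$ is defined on $H_2$.

---

**Algorithm 2** The relaxed projection method

Proceed as in Algorithm 1, with $u_k=P_{C_k\times Q_k}(z_k-2g_k)$.

---

**Theorem 3.7.** *Suppose that the SEP is boundedly linearly regular, and that $c(\bar x)<0$ and $q(\bar y)<0$ for some $\bar x,\bar y$. Then every ball admits $\theta<1$ such that Algorithm 2, started in that ball, converges to a solution $z^*$ with $\|z_k-z^*\|\le2\theta^kd_0$.*

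*Proof.* Since $S\subseteq C_k\times Q_k$, the proof of Lemma 3.1 and inequality (3.8) remain valid. Convexity along the segment from $x$ to $\bar x$ gives Robinson's bound [16]

$$\operatorname{dist}(x,C)\le\|x-\bar x\|\,c(x)_+/|c(\bar x)|.$$

As $u_k\in C_k\times Q_k$, we have $c(x_k)\le\|\xi_k\|\,\|z_k-u_k\|$. The same estimates hold for $q$. Hence

$$\operatorname{dist}(z_k,S)\le\zeta(\rho_k+\|e_k\|)$$

with a constant $\zeta$ that is uniform on the ball. Applying (2.2) at $P_Sz_k$, which lies in the ball, we get

$$d_k\le(1+\kappa)\operatorname{dist}(z_k,S)+\kappa\rho_k\le\big((1+\kappa)\zeta+\kappa\big)\sqrt{K_0D_k}.$$

Together with $d_{k+1}^2\le d_k^2-D_k$ and (2.1), this proves the theorem. □

## 4. Examples

The iterates in this section are computed exactly. We take $H_2=\mathbb R$, $B=0$, $Q=\{0\}$ and $y_0=0$, so we may identify $z$ with $x$ and $M$ with $A$. In each example $\Gamma=\{0\}$. We shall use the following observation: if $d_k\ge(1-\varepsilon)^kd_0>0$ for all $k$, with $0<\varepsilon<1$, then

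$$T\ge-1/\ln(1-\varepsilon)\ge1/\varepsilon-1. \tag{4.1}$$

**Example 4.1.** Let $A=\operatorname{diag}(0,1,1)$ and $C=\{0\}\times\{0\}\times\mathbb R$. Conditions (2.2) and (2.3) hold for all $\kappa\ge1$ and $m\in[0,1]$. On the three coordinate axes, $W$ acts as multiplication by $1-\alpha$, $1-\alpha\delta$ and $1-\alpha\gamma$, respectively. Now $|1-\alpha|\ge1-\alpha(2-\alpha)$ and

$$K_0=\frac1{\alpha(2-\alpha)}+\frac1{\alpha\delta}+\frac1{\alpha\gamma}\ge4+\frac{(2\alpha-3)^2}{\alpha(2-\alpha)}\ge4 .$$

Hence one of the three factors has modulus at least $1-3/K_0$. By (4.1), $T\ge K_0/3-1\ge K_0/12$.

**Example 4.2.** We prove the second lower bound in (3.6). We may assume that $\omega:=\kappa\sigma\ge14$. Put $m'=\max\{m,2/\omega\}$, and let $\sigma'$ be the value of (1.3) at $m'$. Then

$$\kappa\sigma'\ge\omega-6.$$

Indeed, if $m'\ne m$, then $m<1/2$, so $\sigma\ge1/3$ and $\kappa\le3\omega$. Moreover $\sigma'\ge\sigma-2/\omega$, because (1.3) makes $\sigma$ a 1-Lipschitz function of $m$.

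Let $A=\operatorname{diag}(0,1,m')$, which satisfies (2.3). By Lemma 2.1(i), there is $v\perp\ker A$ with $\rho(v)=1$ and $\|A(v-g(v))\|=\sigma'$. By (2.4), $\|Av\|\le1$, so $\|v\|\le1/m'$. Put $b=1/(\omega-7)\le m'$ and

$$z_0=bv+\sqrt{1-b^2\|v\|^2}\,(1,0,0).$$

Then $\|z_0\|=1$, $\rho_0=b$ and $g_0=b\,g(v)$. Let $s$ be the smaller root of $s(1-s)=\gamma\delta b^2$, so that $0<s\le2\gamma\delta b^2$. Define

$$u=(1-s)z_0-g_0,\qquad C=\mathbb Ru.$$

By (2.4),

$$\langle z_0-2g_0-u,\ u\rangle=\langle sz_0-g_0,\ (1-s)z_0-g_0\rangle=s(1-s)-\gamma\delta b^2=0.$$

Thus $u_0=u$ and $z_1=(1-\alpha s)z_0$. By homogeneity, $z_k=(1-\alpha s)^kz_0$.

We check (2.2). Lemma 3.1 gives $\|u\|\le1$. Since $\kappa s\le2\omega b^2\le1$,

$$\kappa\|Au\|\ge\kappa b(\sigma'-s)\ge b(\omega-7)=1.$$

So (2.2) holds on all of $C$. Finally, (4.1), $\gamma\delta\le1/4$ and $\nu\ge2$ give

$$T\ge\frac{\nu(1-s)}{b^2}-1\ge\nu\big((\omega-7)^2-1\big)\ge\nu(\omega-14)^2 .$$

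**Example 4.3.** We compare Algorithm 1 with (1.2). Let $\kappa^2>2$, $A=\operatorname{diag}(0,1)$ and $C=\mathbb R(\sqrt{1-\kappa^{-2}},\kappa^{-1})$. Then (2.2) holds, and (2.3) holds for every $m$. For $z_0\in C$, iteration (1.2) gives

$$z_{k+1}=(1-\lambda_k/\kappa^2)z_k.$$

Here $\lambda_k<2$, both for the classical stepsizes and for the dynamic ones of [5]. So the worst-case time constant of (1.2) is at least $\kappa^2/2-1$. By Corollary 3.5, for fixed $0<m<1$ and $\kappa\to\infty$, Algorithm 1 with tuned parameters improves on this by a factor of at least $1/(1-m^2)$.

## 5. The conclusion

Under bounded linear regularity, the weak convergence in [9, Theorem 3.4] becomes linear convergence in norm. The same holds for the relaxed method under a Slater condition. For Algorithm 1, this regularity is also necessary in the senses of Theorem 3.6. We determined its worst-case rate up to an absolute factor for all parameters, and with the exact leading constant as $\kappa\to\infty$. We have not determined the exact value of $T$ for finite $\kappa$, or the sharp rate of Algorithm 2.
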